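# Weaker step size and Lipschitz conditions for a parallel method for common variational inclusion and common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mouktonglang, Poochinapan and Suparatulatorn proved weak convergence of a parallel inertial Tseng–Mann method with globally Lipschitz monotone operators $F_i$ and summable increments of the self-adaptive step sizes. We weaken each of these two hypotheses in turn. With summable increments, it suffices that the $F_i$ be Lipschitz on bounded sets and satisfy $\|F_ix\|\le\psi(\|x\|)$, where $\psi$ is nondecreasing and $\int^\infty 1/\psi=\infty$. This integral condition is sharp. With globally Lipschitz operators and capped step sizes, the increments need only tend to zero in two cases. The first is a single inclusion in any real Hilbert space. The second is the common problem in finite dimensions, with strictly pseudocontractive fixed point mappings and candidates ranked by the total length of their two substeps. In the second case, every non-summable sequence of increments can cause divergence if either finite dimensionality or strict pseudocontractivity is dropped.

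*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 65Y05.

*Key words and phrases.* Parallel method, common variational inclusion problem, common fixed point problem, self-adaptive step size.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $\mathcal K=\{1,\dots,K\}$. Given $F:\mathcal H\to\mathcal H$ and $G:\mathcal H\to2^{\mathcal H}$, the variational inclusion problem asks for $\bar x$ with

$$0\in(F+G)\bar x.\tag{1.1}$$

For monotone operators, a standard approach is Tseng's splitting method [14]. Its step size is found either from a Lipschitz constant of $F$ or by a linesearch. A cheaper choice is to estimate that constant from the preceding iteration, which leads to nonincreasing step sizes as in [4]. Liu and Yang [6] let such step sizes increase by a summable sequence of increments.

Models with several constraints lead to the problem of finding $\bar x$ such that

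$$0\in(F_i+G_i)\bar x\quad\text{and}\quad\bar x=S_i\bar x\qquad(i\in\mathcal K).\tag{1.2}$$

Parallel methods that keep the farthest of $K$ candidates were given in [12] for common fixed points and in [13] for common inclusions. For (1.2), Mouktonglang, Poochinapan and Suparatulatorn [8] proposed the following method, in which $J^G_\gamma=(I+\gamma G)^{-1}$.

**Algorithm 1** [8, Algorithm 3]**.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$ and, for $i\in\mathcal K$,

$$s_k^i=J^{G_i}_{\gamma_k^i}(r_k-\gamma_k^iF_ir_k),\quad t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k),\quad u_k^i=\alpha_k^it_k^i+(1-\alpha_k^i)S_it_k^i.\tag{1.3}$$

Let $v_{k+1}$ be a candidate $u_k^i$ farthest from $r_k$, and put

$$\gamma_{k+1}^i=\min\left\{\frac{\lambda_iq_k^i\|r_k-s_k^i\|}{\|F_ir_k-F_is_k^i\|},\ \gamma_k^i+p_k^i\right\},\tag{1.4}$$

where the quotient is read as $+\infty$ if its denominator vanishes.

Their main result [8, Theorem 3.1] gives weak convergence for globally Lipschitz monotone $F_i$, maximal monotone $G_i$ and demicontractive $S_i$, with $\sum_kp_k^i<\infty$. Strongly convergent methods for the same problem appear in [9].

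In (1.4), a step that is too long is detected only after it has been taken. Global Lipschitz continuity and summability together ensure that this happens finitely often. The price is that the step size has a finite budget for recovering from an early small value.

Other methods avoid these hypotheses by different means. Tseng [14] rejects long steps by backtracking, as do Shen and Kılınç-Karzan [11] for the extragradient method with locally Lipschitz operators. Malitsky [7] and Ou, Themelis and Latafat [10] designed different linesearch-free iterations for a single variational inequality with a locally Lipschitz operator. We know of no convergence theorem for Tseng's method under (1.4) that allows non-summable increments, even for (1.1).

In this paper long steps are never rejected. We keep the conditions of [8] on the inertia and on solvability, and prove two theorems.

* Theorem 3.1 extends [8, Theorem 3.1] to operators that are Lipschitz on bounded sets and satisfy a sharp growth condition. The algorithm is unchanged.
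* Theorem 3.2, our principal result, replaces $\sum_kp_k^i<\infty$ by $p_k^i\to0$ for globally Lipschitz $F_i$ and capped step sizes. It covers (1.1) in any real Hilbert space. It also covers (1.2) in finite dimensions, for strict pseudocontractions $S_i$ and a slightly different ranking of the candidates.

In Theorem 3.2 there may be infinitely many long steps. We show that the progress made before each of them outweighs its cost. Section 4 applies the results to signal recovery, and Section 5 gives the counterexamples.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$, and $Fix(S)$ is the set of fixed points of $S$. If $G$ is maximal monotone, then $J_\gamma^G$ is everywhere defined and nonexpansive.

**Definition 2.1.** Let $S:\mathcal H\to\mathcal H$ and $\mu\in[0,1)$, and consider the inequality

$$\langle(I-S)x-(I-S)y,\,x-y\rangle\ge\tfrac{1-\mu}{2}\|(I-S)x-(I-S)y\|^2.\tag{2.5}$$

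(i) $S$ is a *$\mu$-strict pseudocontraction* [3] if (2.5) holds for all $x,y$.

(ii) $S$ is *$\mu$-demicontractive* if $Fix(S)\ne\emptyset$ and (2.5) holds for all $x\in\mathcal H$ and $y\in Fix(S)$.

(iii) $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x\in Fix(S)$.

In case (i), $I-S$ is $\frac2{1-\mu}$-Lipschitz. The $0$-strict pseudocontractions are the nonexpansive mappings. The next three facts can be found in [1].

**Lemma 2.1.** *If $F:\mathcal H\to\mathcal H$ is monotone and continuous and $G$ is maximal monotone, then $F+G$ is maximal monotone. In particular, $x_k\rightharpoonup x$, $a_k\in(F+G)x_k$ and $a_k\to0$ imply $0\in(F+G)x$.*

**Lemma 2.2.** *If $a_k,b_k\ge0$, $a_{k+1}\le a_k+b_k$ and $\sum_kb_k<\infty$, then $\{a_k\}$ converges.*

**Lemma 2.3** (Opial)**.** *Let $\emptyset\ne\Phi\subset\mathcal H$. If $\{\|v_k-v\|\}$ converges for each $v\in\Phi$ and all weak sequential cluster points of $\{v_k\}$ lie in $\Phi$, then $\{v_k\}$ converges weakly to a point of $\Phi$.*

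## 3. Main results

The following assumptions are made for every $i\in\mathcal K$.

**Assumption 1.** $F_i:\mathcal H\to\mathcal H$ is monotone and Lipschitz on bounded sets, and $G_i$ is maximal monotone.

**Assumption 2.** $\lambda_i\in(0,1)$, $p_k^i\ge0$, $q_k^i\ge1$ and $q_k^i\to1$.

**Assumption 3.** $S_i$ is $\mu_i$-demicontractive and $I-S_i$ is demiclosed at zero.

**Assumption 4.** $\alpha_k^i\in[\mu_i+\delta,1-\delta]$ for some $\delta>0$. Moreover $\xi_k\ge0$, and $\varepsilon_k:=\xi_k\|v_k-v_{k-1}\|$ is summable.

**Assumption 5.** The solution set $\Phi$ of (1.2) is nonempty.

The gap between $\alpha_k^i$ and $\mu_i$ is not stated in [8], but the proof there uses it, and it cannot simply be omitted. Indeed, take $K=1$, $F_1=G_1=0$, $S_1=-I$, $\xi_k=0$ and $\alpha_k^1=2^{-k-1}$. Then $v_{k+1}=(2^{-k}-1)v_k$, which does not converge weakly unless $v_1=0$.

**Algorithm 2**

**Initialization:** Choose $v_0,v_1\in\mathcal H$, a cap $\bar\gamma\in(0,\infty]$, finite $\gamma_1^i\in(0,\bar\gamma]$, and one of the scores

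$$\text{(a)}\ \ \sigma_k^i=\|u_k^i-r_k\|,\qquad\qquad\text{(b)}\ \ \sigma_k^i=\|t_k^i-r_k\|+\|u_k^i-t_k^i\|.$$

**Iterative Steps:** For $k=1,2,\dots$:

**Step 1.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$ and compute (1.3) for each $i\in\mathcal K$.

**Step 2.** Choose $i_k$ maximizing $\sigma_k^i$, and put $v_{k+1}=u_k^{i_k}$.

**Step 3.** Let $\gamma_{k+1}^i$ be the smaller of $\bar\gamma$ and the right side of (1.4).

Score (a) with $\bar\gamma=\infty$ gives Algorithm 1. The two scores coincide if each index satisfies $S_i=I$ or $F_i=G_i=0$. Every problem (1.2) can be written in that form with $2K$ indices.

We use the notation

$$a_k^i=\frac{r_k-t_k^i}{\gamma_k^i},\quad w_k^i=t_k^i-S_it_k^i,\quad d_k^i=\big(\|r_k-s_k^i\|^2+\|w_k^i\|^2\big)^{1/2},\quad R_k=\max_id_k^i.$$

Fix $\theta,\kappa\in(0,1)$ with $\kappa\theta>\max_i\lambda_i$, and put $c=\min\{1-\theta,\delta^2\}$. Define

$$O_i=\{k:\|t_k^i-s_k^i\|>\theta\|r_k-s_k^i\|\},\qquad O=\bigcup_iO_i.$$

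We call the elements of $O$ *overshoots*.

**Lemma 3.4.** *Under Assumptions 1 and 2, there is $k_0$ such that for $k_0\le m\le n$ and $i\in\mathcal K$,*

$$(1-\kappa)\sum_{k\in O_i\cap[m,n]}\gamma_k^i\le\gamma_m^i+\sum_{k=m}^np_k^i.\tag{3.6}$$

*If every $F_i$ is $L$-Lipschitz on a set containing all $r_k$ and $s_k^i$, then $\gamma_k^i\ge\underline\gamma:=\min_j\min\{\gamma_1^j,\lambda_j/L\}$.*

*Proof.* Choose $k_0$ so that $\lambda_iq_k^i\le\kappa\theta$ for all $i$ and $k\ge k_0$. Since $\|t_k^i-s_k^i\|=\gamma_k^i\|F_ir_k-F_is_k^i\|$, the quotient in (1.4) is at most $\kappa\gamma_k^i$ for such $k\in O_i$. Hence

$$\gamma_{k+1}^i\le\gamma_k^i+p_k^i-(1-\kappa)\gamma_k^i\mathbf 1_{O_i}(k),$$

and summation gives (3.6). Under the Lipschitz hypothesis the quotient is at least $\lambda_i/L$, so the lower bound follows by induction. □

The next lemma rests on Tseng's inequality; compare [8, Lemma 3.5].

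**Lemma 3.5.** *Under Assumptions 1–5, $a_k^i\in(F_i+G_i)s_k^i$. Every $y\in\Phi$ satisfies*

$$\langle a_k^i,s_k^i-y\rangle\ge0,\qquad\langle w_k^i,t_k^i-y\rangle\ge\tfrac{1-\mu_i}2\|w_k^i\|^2\qquad(i\in\mathcal K).\tag{3.7}$$

*For any $y$ satisfying (3.7),*

$$\|u_k^i-y\|^2+\delta^2\|w_k^i\|^2\le\|t_k^i-y\|^2\le\|r_k-y\|^2-\|r_k-s_k^i\|^2+\|t_k^i-s_k^i\|^2.\tag{3.8}$$

*If $k\notin O_i$, then*

$$\|u_k^i-y\|^2\le\|r_k-y\|^2-c(d_k^i)^2,\qquad\|u_k^i-r_k\|\le\sigma_k^i\le3d_k^i.\tag{3.9}$$

*If $k\notin O$ and score (b) is used, then $d_k^{i_k}\ge cR_k/3$ and, with $c_0=c^3/9$,*

$$\|u_k^{i_k}-y\|^2\le\|r_k-y\|^2-c_0R_k^2.\tag{3.10}$$

*Proof.* We omit the indices. The definition of $s$ gives $(r-s)/\gamma-Fr\in Gs$, and adding $Fs$ gives $a\in(F+G)s$. Thus (3.7) follows from monotonicity and (2.5). Expanding squares, we have

$$\|t-y\|^2=\|r-y\|^2-\|r-s\|^2+\|t-s\|^2-2\gamma\langle a,s-y\rangle.$$

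Since $u=t-(1-\alpha)w$, the second inequality of (3.7) gives

$$\|u-y\|^2\le\|t-y\|^2-(1-\alpha)(\alpha-\mu)\|w\|^2.$$

This proves (3.8). If $k\notin O_i$, then $\|t-s\|\le\theta\|r-s\|$, and so

$$(1-\theta)\|r-s\|\le\|t-r\|\le2\|r-s\|.$$

Also $\delta\|w\|\le\|u-t\|\le\|w\|$. These bounds give (3.9), and they give $\sigma\ge cd$ for score (b). For $k\notin O$ it follows that $cR_k\le\sigma_k^{i_k}\le3d_k^{i_k}$, which yields (3.10). □

**Lemma 3.6.** *Let Assumptions 1–5 hold. Suppose that $\inf_{k,i}\gamma_k^i>0$, that $R_k\to0$, that $t_k^i-s_k^i\to0$ for each $i$, and that $\{\|v_k-v\|\}$ converges for each $v\in\Phi$. Then $\{v_k\}$ converges weakly to a point of $\Phi$.*

*Proof.* Let $v_{k_j}\rightharpoonup\bar v$. Since $\varepsilon_k\to0$, the sequences $r_{k_j}$, $s^i_{k_j}$ and $t^i_{k_j}$ have the same weak limit. Moreover $a_k^i\to0$ and $w_k^i\to0$. Lemma 2.1 and Assumption 3 give $\bar v\in\Phi$, and Lemma 2.3 applies. □

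Our first theorem uses the condition that Wintner [15] introduced to exclude blow-up in ordinary differential equations.

**Theorem 3.1.** *Let Assumptions 1–5 hold, with $\sum_kp_k^i<\infty$ for each $i$. Suppose that $\|F_ix\|\le\psi(\|x\|)$ for all $i$ and $x$, where $\psi:[0,\infty)\to(0,\infty)$ is nondecreasing and*

$$\int_0^\infty\frac{d\rho}{\psi(\rho)}=\infty.\tag{3.11}$$

*Then, for either score and any cap, the sequence $\{v_k\}$ of Algorithm 2 converges weakly to a point of $\Phi$.*

*Proof.* Fix $v\in\Phi$. Put $\varphi(\rho)=2\psi(\rho+\|v\|)$ and $\Psi(\rho)=\int_0^\rho1/\varphi$. Then $\Psi$ is increasing and unbounded, and

$$\Psi(\rho+h\varphi(\rho))\le\Psi(\rho)+h\qquad(\rho,h\ge0).$$

Moreover $\|F_ix-F_iy\|\le\varphi(\rho)$ whenever $x$ and $y$ lie within distance $\rho$ of $v$.

Let $\rho=\|r_k-v\|$ and $\gamma=\gamma_k^i$. Since $v=J_\gamma^{G_i}(v-\gamma F_iv)$, we obtain

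$$\|s_k^i-v\|\le\rho':=\rho+\gamma\varphi(\rho),\qquad\|u_k^i-v\|\le\|t_k^i-v\|\le\rho'+\gamma\varphi(\rho').$$

Thus $\Psi(\|u_k^i-v\|)\le\Psi(\rho)+2\gamma_k^i$. If $k\notin O_i$, the last term can be omitted by (3.9). Therefore

$$\Psi(\|v_{k+1}-v\|)\le\Psi(\|v_k-v\|)+\frac{\varepsilon_k}{\varphi(0)}+2\sum_i\gamma_k^i\mathbf 1_{O_i}(k).$$

The last two terms are summable by Assumption 4 and (3.6). Hence $\{v_k\}$ and $\{r_k\}$ are bounded. Since $\gamma_k^i\le\gamma_1^i+\sum_jp_j^i$, each $\{s_k^i\}$ is bounded as well. Lemma 3.4 now bounds the step sizes away from zero, and then (3.6) shows that $O$ is finite.

The rest follows [8]. For large $k$ and every $v\in\Phi$, (3.9) gives $\|v_{k+1}-v\|\le\|v_k-v\|+\varepsilon_k$. So $\{\|v_k-v\|\}$ converges, and (3.9) gives $d_k^{i_k}\to0$. For every $i$ we then have $\|u_k^i-r_k\|\le\sigma_k^{i_k}\le3d_k^{i_k}\to0$, whence

$$c(d_k^i)^2\le\|r_k-v\|^2-\|u_k^i-v\|^2\le2\|r_k-v\|\,\|u_k^i-r_k\|\to0.$$

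Finally, $\|t_k^i-s_k^i\|\le\theta R_k$ for large $k$, so Lemma 3.6 applies. □

Globally Lipschitz operators satisfy (3.11) with an affine $\psi$, so Theorem 3.1 contains [8, Theorem 3.1]. It also admits growth of order $\rho\log\rho$, and it places no bound on how fast the local Lipschitz constants grow.

We turn to non-summable increments, for which we need one more assumption.

**Assumption 6.** Every $F_i$ is $L$-Lipschitz on $\mathcal H$, $\bar\gamma<\infty$, score (b) is used, and one of the following holds:

(i) $\dim\mathcal H<\infty$ and every $S_i$ is a $\mu_i$-strict pseudocontraction;

(ii) $K=1$ and $S_1=I$.

By the *data* we mean $\mathcal H$, the operators, $L$, $\mu_i$, $\lambda_i$, $\gamma_1^i$, $\bar\gamma$, $\delta$, $\theta$ and $\kappa$. Below, $C$ denotes constants that depend only on the data. By Lemma 3.4 we have $\gamma_k^i\in[\underline\gamma,\bar\gamma]$, and hence

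$$\|t_k^i-s_k^i\|\le\bar\gamma LR_k,\qquad\|a_k^i\|\le CR_k,\qquad\|r_{k+1}-r_k\|\le CR_k+\varepsilon_{k+1}.\tag{3.12}$$

**Lemma 3.7.** *Under Assumptions 1–6, $R_{k+1}\le C(R_k+\varepsilon_{k+1})$.*

*Proof.* Put $\gamma=\gamma_{k+1}^i$. Since $a_k^i-F_is_k^i\in G_is_k^i$, we have $s_k^i=J_\gamma^{G_i}(s_k^i+\gamma a_k^i-\gamma F_is_k^i)$. Therefore

$$\|s_{k+1}^i-s_k^i\|\le(1+\bar\gamma L)\|r_{k+1}-s_k^i\|+\bar\gamma\|a_k^i\|\le C(R_k+\varepsilon_{k+1}).$$

By (3.12), a bound of the same form holds for $\|r_{k+1}-s_{k+1}^i\|$. It then holds for $\|t_{k+1}^i-s_{k+1}^i\|$ and for $\|t_{k+1}^i-t_k^i\|$. As $I-S_i$ is Lipschitz, it holds for $\|w_{k+1}^i\|$ too. □

The next lemma is the main step. We rescale a supposed counterexample to an orbit with an infinite past, and show that this orbit is stationary. This pattern of proof is borrowed from the blow-up method of Gidas and Spruck [5]. In case (ii) we compare a path with its own time shift, as in the theory of monotone evolution equations [2].

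**Lemma 3.8.** *Let $\eta>0$ and $B\in\mathbb N$. There is $N\in\mathbb N$, depending only on $\eta$, $B$ and the data, with the following property. In any run of Algorithm 2 under Assumptions 1–6, if $n>N$ and $[n-N,n]$ contains at most $B$ overshoots, then*

$$R_n^2\le\eta\sum_{k=n-N}^{n-1}R_k^2+N\sum_{k=n-N}^n\varepsilon_k^2.\tag{3.13}$$

*Proof.* Suppose that for every $N$ some run and some such $n$ violate (3.13). Then $R_n>0$. Subtract $r_n$ from $r_k,s_k^i,t_k^i,u_k^i$. Divide these vectors, together with $a_k^i,w_k^i,d_k^i,R_k,\varepsilon_k$, by $R_n$, and shift the indices so that $n=0$. Keeping the notation, we have

$$r_0=0,\qquad R_0=1,\qquad\sum_{k=-N}^{-1}R_k^2\le\frac1\eta,\qquad\sum_{k=-N}^0\varepsilon_k^2\le\frac1N.$$

By (3.12), the vectors with a fixed index $k\le0$ stay bounded as $N\to\infty$.

Pass to a diagonal subsequence along which, for each $k$, the numbers $\gamma_k^i$ and $\alpha_k^i$ converge, and both $i_k$ and the membership of $k$ in $O$ are eventually constant. In case (i) we may assume that all the vectors converge. In case (ii) we may assume that all their mutual inner products converge. The limiting array is positive semidefinite, so it is the Gram matrix of vectors in some Hilbert space, and we take these as the limits.

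Linear relations and non-strict inequalities between inner products pass to the limit. We thus obtain vectors indexed by all $k\le0$, with $\gamma_k^i\in[\underline\gamma,\bar\gamma]$, such that

$$t_k^i=r_k-\gamma_k^ia_k^i,\qquad r_{k+1}=u_k^{i_k}=t_k^{i_k}-(1-\alpha_k^{i_k})w_k^{i_k}\qquad(k<0),\tag{3.14}$$

and, for all $k,m\le0$,

$$\langle a_k^i-a_m^i,s_k^i-s_m^i\rangle\ge0,\qquad\langle w_k^i-w_m^i,t_k^i-t_m^i\rangle\ge\tfrac{1-\mu_i}2\|w_k^i-w_m^i\|^2.\tag{3.15}$$

The first two bounds in (3.12) persist. Furthermore $R_0=1$, $\sum_{k\le0}R_k^2<\infty$, and $R_{k+1}\le CR_k$ by Lemma 3.7. At most $B$ indices are overshoots, so there is $k_1<0$ such that

$$\|t_k^i-s_k^i\|\le\theta\|r_k-s_k^i\|,\qquad d_k^{i_k}\ge cR_k/3\qquad(k\le k_1,\ i\in\mathcal K).\tag{3.16}$$

We shall prove that $R_k=0$ for all $k\le k_1$. Since $R_{k+1}\le CR_k$, this contradicts $R_0=1$.

*Case (i).* As $m\to-\infty$ we have $R_m\to0$. Hence $a_m^i$, $w_m^i$, $s_m^i-r_m$ and $t_m^i-r_m$ tend to zero.

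Suppose that $\{r_m\}$ is unbounded. Along a subsequence, $\|r_m\|\to\infty$ and $r_m/\|r_m\|\to\nu$ with $\|\nu\|=1$. Divide (3.15) by $\|r_m\|$ and pass to the limit with $k$ fixed. This gives $\langle a_k^i,\nu\rangle\le0$ and $\langle w_k^i,\nu\rangle\le0$ for all $k$ and $i$. By (3.14), $\langle r_k,\nu\rangle$ is nondecreasing in $k$, so $\langle r_m,\nu\rangle\le\langle r_0,\nu\rangle=0$. This is incompatible with $r_m/\|r_m\|\to\nu$.

Thus $r_m\to y$ along a subsequence with $m\to-\infty$. Passing to the limit in (3.15) shows that $y$ satisfies (3.7) for every $k$. The derivation of (3.10) uses only (3.7), (3.14), (3.16) and the bounds on $\alpha_k^i$. Hence

$$\|r_{k+1}-y\|^2\le\|r_k-y\|^2-c_0R_k^2\qquad(k\le k_1).$$

It follows that $c_0\sum_{k=m}^{k_1}R_k^2\le\|r_m-y\|^2$. The right side tends to zero along the subsequence, which proves the claim.

*Case (ii).* We omit the index $i$. Here $w_k=0$, $r_{k+1}=t_k$ and $R_k=\|r_k-s_k\|$. Put $\tau_{k_1+1}=0$ and $\tau_k=\tau_{k+1}-\gamma_k$ for $k\le k_1$. On $[\tau_k,\tau_{k+1})$ define

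$$x(\tau)=r_k-(\tau-\tau_k)a_k,\qquad a(\tau)=a_k,\qquad e(\tau)=x(\tau)-s_k.$$

Then $x$ is a locally absolutely continuous path on $(-\infty,0]$ with $x'=-a$. On $[\tau_k,\tau_{k+1})$ we have $\|a\|\le CR_k$ and, by (3.16) and convexity, $\|e\|\le R_k$. So $a$ and $e$ are square integrable. Since $e'=-a$ inside each interval,

$$\int_{-\infty}^0\langle a,e\rangle=\frac12\sum_{k\le k_1}\big(\|r_k-s_k\|^2-\|t_k-s_k\|^2\big)\ge\frac{1-\theta^2}2\sum_{k\le k_1}R_k^2.\tag{3.17}$$

For $h>0$ write $x_h(\tau)=x(\tau-h)$, and define $a_h$ and $e_h$ likewise. By (3.15), almost everywhere,

$$\frac d{d\tau}\,\frac12\|x-x_h\|^2=-\langle a-a_h,x-x_h\rangle\le-\langle a-a_h,e-e_h\rangle.$$

Also $\|x(\tau)-x_h(\tau)\|^2\le h\int_{\tau-h}^\tau\|a\|^2\to0$ as $\tau\to-\infty$. Integration therefore gives

$$\int_{-\infty}^0\langle a-a_h,e-e_h\rangle\le0.$$

As $h\to\infty$, both $a_h$ and $e_h$ tend to zero in $L^2(-\infty,0)$. Hence $\int_{-\infty}^0\langle a,e\rangle\le0$, and (3.17) proves the claim. □

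**Theorem 3.2.** *Let Assumptions 1–6 hold. There is $p^*>0$, depending only on the data, such that if*

$$\limsup_{k\to\infty}p_k^i<p^*\qquad(i\in\mathcal K),$$

*then $\sum_kR_k^2<\infty$ and the sequence $\{v_k\}$ of Algorithm 2 converges weakly to a point $v^*\in\Phi$. In particular, this holds whenever $p_k^i\to0$ for each $i$.*

*Suppose in addition that $v_k\to v^*$ in norm, as is automatic in case (i). If $\sum_kp_k^i=\infty$ and $F_i$ is $\ell$-Lipschitz near $v^*$ with $\ell>0$, then $\gamma_k^i\ge\min\{\bar\gamma,\lambda_i/\ell\}$ for all large $k$.*

*Proof.* Put

$$B=\left\lceil\frac{K(\bar\gamma+1)}{(1-\kappa)\underline\gamma}\right\rceil,\qquad C_0=c_0+\bar\gamma^2L^2,\qquad\eta=\frac{c_0}{2BC_0}.$$

Take $N$ from Lemma 3.8 and let $p^*=1/(N+1)$. Enlarge $k_0$ so that $p_k^i\le p^*$ for all $i$ and $k\ge k_0$. By (3.6), any $N+1$ consecutive integers not less than $k_0$ contain at most $B$ overshoots.

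Let $m=k_0+N$, and sum (3.13) over the overshoots in $[m,n]$. Each index occurs in at most $B$ of the corresponding windows, so

$$C_0\sum_{k\in O\cap[m,n]}R_k^2\le BC_0\sum_{k=k_0}^n(\eta R_k^2+N\varepsilon_k^2)\le\frac{c_0}2\sum_{k=m}^nR_k^2+M_1,\tag{3.18}$$

with $M_1$ independent of $n$.

Fix $v\in\Phi$ and put $D_k=\|v_k-v\|$. Use (3.10) for $k\notin O$, and use (3.8) with (3.12) for $k\in O$. This gives

$$D_{k+1}^2\le(D_k+\varepsilon_k)^2-c_0R_k^2+C_0R_k^2\mathbf 1_O(k).\tag{3.19}$$

Summing and applying (3.18), we find $M_2\ge D_m^2$, independent of $n$, such that

$$D_{n+1}^2+\frac{c_0}2\sum_{k=m}^nR_k^2\le M_2+2\sum_{k=m}^n\varepsilon_kD_k.$$

Thus $D=\max_{m\le k\le n+1}D_k$ satisfies $D^2\le M_2+2D\sum_k\varepsilon_k$. So $\{D_k\}$ is bounded, and consequently $\sum_kR_k^2<\infty$. Now (3.19) and Lemma 2.2 show that $\{D_k\}$ converges. In view of (3.12), Lemma 3.6 gives $v_k\rightharpoonup v^*\in\Phi$.

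If $v_k\to v^*$, then $r_k\to v^*$ and $s_k^i\to v^*$. With $g=\min\{\bar\gamma,\lambda_i/\ell\}$, we then have $\gamma_{k+1}^i\ge\min\{g,\gamma_k^i+p_k^i\}$ for large $k$. Since $\sum_kp_k^i=\infty$, the step size reaches $g$ and never falls below it afterwards. □

**Remark 3.1.** Theorem 3.2 does not cover all the problems admitted in [8], and Examples 5.3 and 5.4 show that no theorem for this method with non-summable increments can. The number $p^*$ is obtained by compactness and is not explicit, but the choice $p_k^i\to0$ needs no knowledge of it or of $L$. We do not decide whether the cap can be removed, or whether score (a) can be used when it differs from score (b).

## 4. Application to signal recovery problem

Let $A_i\in\mathbb R^{M\times n}$ be filter matrices, $b_i\in\mathbb R^M$ observations, and $\eta_i>0$. For a differentiable convex loss $\phi:\mathbb R\to\mathbb R$, we seek a common solution of

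$$\min_{x\in\mathbb R^n}\ h_i(x)+\eta_i\|x\|_1,\qquad h_i(x)=\sum_{j=1}^M\phi\big((A_ix-b_i)_j\big)\qquad(i\in\mathcal K).\tag{4.20}$$

The model in [8, Section 4] has $\phi(\tau)=\tau^2/2$. Problem (4.20) is (1.2) with $F_i=\nabla h_i$, $G_i=\eta_i\partial\|\cdot\|_1$ and $S_i=I$. The two scores then agree, and Theorems 3.1 and 3.2 give the following.

**Corollary 4.1.** *Suppose that (4.20) has a common solution and that Assumptions 2 and 4 hold. Then Algorithm 2 converges to a common solution in each of these cases:*

*(i) $\phi'$ is locally Lipschitz, $|\phi'(\tau)|=O(|\tau|\log|\tau|)$ as $|\tau|\to\infty$, and the increments are summable;*

*(ii) $\phi'$ is Lipschitz, $\bar\gamma<\infty$, and the increments tend to zero.*

Case (i) includes $\phi(\tau)=\tau^2\log(2+\tau^2)$, whose derivative is not globally Lipschitz. Case (ii) includes the quadratic and Huber losses with $p_k^i=1/\sqrt k$. For these increments the step sizes eventually reach the level set by the cap and the local Lipschitz constant, however small $\gamma_1^i$ is. Under (1.4) with summable increments they never exceed $\gamma_1^i+\sum_kp_k^i$. With score (b), case (ii) also holds for the nonexpansive proximal gradient mappings $S_i$ used in [8].

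## 5. Examples

In all the examples $G_i=0$, $\xi_k=0$, $q_k^i=1$ and $0\in\Phi$. The values of $\lambda_i$ and $\gamma_1^i$ are arbitrary, and both scores give the same iterates.

The first three examples take place in $\mathbb R^2=\mathbb C$, with $K=1$, $\alpha_k=1/4$ and $v_1=\mathrm i$. Unless stated otherwise, $S$ is the rotation

$$Sz=\tfrac13(-1+2\sqrt2\,\mathrm i)z,\qquad\text{so that}\qquad\tfrac14z+\tfrac34Sz=\tfrac{\mathrm i}{\sqrt2}z.$$

Let $Fz=f(\operatorname{Re}z)$, where $f$ is odd and nondecreasing. We use two observations.

* If $v_k$ is purely imaginary, then $t_k=v_k$ and $\gamma_{k+1}=\min\{\gamma_k+p_k,\bar\gamma\}$.
* If $v_k=x\ne0$ is real, then $t_k=x-\gamma_kf(x-\gamma_kf(x))$ is real. If also $\gamma_kf(|x|)\ge4|x|$, then $|t_k|\ge|x|+\gamma_kf(|x|)\ge5|x|$. When $f$ is linear, this improves to $|t_k|\ge13|x|$.

**Example 5.1** (condition (3.11) is sharp)**.** Let $\psi$ be positive and nondecreasing with $\int_0^\infty1/\psi<\infty$, and let $\bar\gamma=\infty$. For $\rho\ge0$ put $f(\rho)=\int_{\max\{\rho-1,0\}}^\rho\psi$. Then $f$ is nondecreasing and locally Lipschitz, $|Fz|\le\psi(|z|)$, and $\int_\epsilon^\infty1/f<\infty$ for every $\epsilon>0$.

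The iterates alternate between the two axes. Put $\rho_j=|v_{2j}|$, which does not depend on $p_{2j-1}$. We may therefore define inductively $p_{2j-1}=4\rho_j/f(\rho_j)$ and $p_{2j}=0$. The two observations give $\rho_{j+1}\ge\frac52\rho_j$, so $|v_k|\to\infty$. Nevertheless,

$$\sum_kp_k\le8\sum_j\int_{\rho_j/2}^{\rho_j}\frac{d\rho}{f(\rho)}<\infty,$$

because the intervals of integration are disjoint.

**Example 5.2** (increments bounded away from zero)**.** Let $p_k\ge p>0$, and take $f(x)=4x/\min\{p,\bar\gamma\}$. Then $|v_{2j+2}|\ge\frac{13}2|v_{2j}|$. Consequently, for a finite cap, a nonincreasing sequence of increments gives convergence on all problems of Theorem 3.2 if and only if it tends to zero.

**Example 5.3** (demicontractivity is not enough)**.** Let $\sum_kp_k=\infty$, $\gamma_*=\min\{1,\bar\gamma\}$ and $f(x)=4x/\gamma_*$. We modify $S$ at a discrete set of points.

Suppose that a cycle begins at a purely imaginary point $v_k=z$; the first cycle begins at $v_1$. Choose $n\ge1$ with $p_k+\dots+p_{k+n}\ge\gamma_*$. At the points $2^{-m/n}z$, $0\le m<n$, redefine $S$ as multiplication by $(4\cdot2^{-1/n}-1)/3\in[1/3,1)$. Then $v_{k+m}=2^{-m/n}z$ for $m\le n$. The iterate $v_{k+n+1}$ is real with modulus $|z|/(2\sqrt2)$, and $\gamma_{k+n+1}\ge\gamma_*$. The next cycle therefore begins at a purely imaginary point of modulus at least $13|z|/4$.

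Different cycles use disjoint segments of the imaginary axis, so $S$ is well defined. It satisfies $|Sz|\le|z|$ and $Fix(S)=\{0\}$, so it is $0$-demicontractive. A bounded set contains only finitely many modified points, so $|z-Sz|/|z|$ is bounded away from zero on its nonzero points. Hence $I-S$ is demiclosed at zero. Assumptions 1–5 hold and $F$ is linear, yet $|v_k|\to\infty$.

**Example 5.4** (finite dimensionality is needed)**.** Let $\mathcal H=\ell^2$ with its standard basis $\{e_j\}$, let $K=3$ and $v_1=e_1$, and let $\{p_k^3\}$ be any non-summable sequence. We construct linear operators for which $\|v_k\|\to\infty$.

For $n\ge1$, let $z_n=\frac14+\frac34\zeta_n$ be the point with $|\zeta_n|=1$ and argument $\omega=\pi/(2n)$. Its modulus $\rho$ satisfies $2\rho^2-\rho\cos\omega=1$. Hence $1/\sqrt2\le\rho\le1$ and $1-\rho=\rho(1-\cos\omega)/(2\rho+1)\le\omega^2/6$. It follows that

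$$|z_n|^n\ge1-\frac1{2n},\qquad\frac1{\sqrt2\,n}\le|1-z_n|\le\frac2n.\tag{5.21}$$

Let $n_1,n_2,\dots$ be a concatenation of blocks $1,2,4,\dots,2^m,\dots,4,2,1$, where each block has its own $m\ge1$, to be chosen below. Identify $P_j=\operatorname{span}\{e_j,e_{j+1}\}$ with $\mathbb C$ by $e_j=1$ and $e_{j+1}=\mathrm i$. Let $S_1$ act on $P_j$ as multiplication by $\zeta_{n_j}$ for odd $j$. Let $S_2$ do the same for even $j$, with $S_2e_1=e_1$. Both are linear isometries.

Let $E$ be the closed span of those $e_j$, $j>1$, for which $n_j$ begins a block. With $\gamma_*=\min\{1,\bar\gamma\}$ and $L=6/\gamma_*$, put

$$F_1=F_2=0,\qquad F_3=L\operatorname{proj}_E,\qquad S_3=I.$$

We cross the planes $P_j$ in order. While crossing $P_j$, take $\alpha_k^i=1/4$ for the index $i\in\{1,2\}$ that rotates $P_j$, and $\alpha_k^i=7/8$ for the other two indices. Since $n_{j\pm1}\ge n_j/2$, (5.21) shows that at $x\in P_j$ the rotating index has score at least $\|x\|/(\sqrt2\,n_j)$. The other index in $\{1,2\}$ has score at most

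$$\frac18\cdot\frac43\cdot\frac4{n_j}\|x\|<\frac{\|x\|}{\sqrt2\,n_j}.$$

Unless index $3$ is selected, $n_j$ steps therefore carry $e_j$ to $|z_{n_j}|^{n_j}e_{j+1}$. A whole block multiplies the norm by at least $\prod_{l\ge1}(1-2^{-l})^2\ge1/16$.

The iterates strictly inside a block are orthogonal to $E$. At them, index $3$ has score zero and its step size receives the increments, up to the cap. There are at least $2^m$ such iterates, so we can choose $m$ for each block in turn so that $\gamma_k^3\ge\gamma_*$ at its end.

At that moment $x=v_k\in E$ and $t_k^3=(1-g+g^2)x$, where $g=\gamma_k^3L\ge6$. Index $3$ has score at least $30\|x\|$ and the others have score at most $2\|x\|$. So index $3$ is selected, and the norm is multiplied by at least $31$. By (1.4), the next value of $g$ is less than $1$. The score of index $3$ is then at most a quarter of the norm, and the crossing resumes with $n_j=1$.

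The norm thus grows by a factor of at least $31/16$ from the start of one block to the start of the next. Within a block it falls by a factor of at most $16$. Hence $\|v_k\|\to\infty$.
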